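\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{thm}{Theorem}

\begin{document}
\title{A short proof of the asymptotic properties of score matching
estimators for directional distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score matching fits an exponential family on a compact Riemannian
manifold without evaluating its normalizing constant. Mardia, Kent and
Laha showed that the estimator is consistent and asymptotically normal,
bounded its covariance matrix from below, and found its efficiency for
the von Mises distribution. All these results are derived here from one
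integration by parts formula, which is also proved. The main
simplification is a two-line evaluation of the asymptotic variance in any
smooth one-parameter family, which replaces a calculation with Bessel
functions. The proof needs no orientation, and it treats the reduced,
hybrid and full von Mises-Fisher estimators together, in every dimension.
\end{abstract}

Some key words: Asymptotic relative efficiency, exponential family,
integration by parts, Riemannian manifold, von Mises-Fisher distribution.

\section{Introduction}
\label{sec:intro}

The score matching estimator of \citet{Hyv05,Hyv07} replaces the
likelihood equations of an exponential family by linear equations.
Following an outline in \citet{DL05}, it was developed for compact
oriented manifolds by \citet{MKL16}, referred to below as MKL. Their main
result is that the estimator is consistent and asymptotically normal,
with covariance matrix at least the inverse Fisher information. They also
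evaluate the asymptotic variance and the efficiency for the von Mises
distribution. These results are contained in Theorems \ref{th:main} and
\ref{th:vmf} below.

The shortest earlier proof of consistency and normality that we know is
that of \citet[Propositions 1 and 2]{FL15}, written for Euclidean space
under an invertibility assumption. Their passage to the limit takes only
a few lines. We use it unchanged and do not claim to shorten it. The
saving is in the longer part of the theory, where the limiting covariance
matrix is bounded and evaluated. The formula that shows the estimating
equation to be unbiased does this work too, once it is applied to other
test functions. The resulting proof uses only calculus and the standard
limit theorems for sample means. Section \ref{sec:discussion} compares it
with earlier arguments, including those of \citet{NY26a,NY26b}.

\section{Background on integration by parts}
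\label{sec:background}

Throughout, $M$ is a smooth compact connected Riemannian manifold of
dimension $p\geq1$, without boundary. In local coordinates write $G$ for
the metric tensor, $G^{-1}=(g^{ij})$, $|G|=\det G$ and
$\partial_i=\partial/\partial x_i$. The uniform measure is
$\mu(dx)=|G|^{1/2}dx$, and the gradient inner product and the
Laplace-Beltrami operator are
\[
\la u,v\ra=\sum_{i,j}g^{ij}\,\partial_i u\,\partial_j v,\qquad
\Delta_M u=|G|^{-1/2}\sum_{i,j}\partial_i
\bigl(|G|^{1/2}g^{ij}\partial_j u\bigr).
\]
Given a positive $C^1$ probability density $f$ with respect to $\mu$, let
$E$ denote expectation under $f$ and put
\[
Lu=-\Delta_M u-\la u,\log f\ra .
\]
The next formula is classical \citep[see, e.g.,][]{Gri09,BGL14}. The
usual proof is included so that no form of Stokes' Theorem has to be
quoted.

\begin{thm}[Integration by parts]
\label{th:parts}
If $u$ is $C^2$ and $v$ is $C^1$ on $M$, then
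\begin{equation}
\label{eq:parts}
E(v\,Lu)=E\la u,v\ra .
\end{equation}
\end{thm}

\begin{proof}
Both sides are linear in $v$, so by a finite partition of unity we may
suppose that $v$ has compact support in one chart. There set
$\rho=f|G|^{1/2}$. The product rule gives
$\rho\,Lu=-\sum\partial_i(\rho g^{ij}\partial_j u)$. Integrating each
term by parts in $x_i$,
\[
\int v\,(Lu)\,\rho\,dx
=\int\sum_{i,j} g^{ij}\,\partial_i v\,\partial_j u\;\rho\,dx .\qedhere
\]
\end{proof}

For constant $f$, formula (\ref{eq:parts}) is Theorem 1 of MKL.

\section{The score matching criterion for an exponential family}
\label{sec:criterion}

Consider the densities $f(x;\pi)\propto\exp\{\pi^Tt(x)\}$,
$\pi\in\mathbb{R}^m$, where $t=(t_1,\ldots,t_m)^T$ meets the two
conditions of MKL.
\begin{itemize}
\item[A1] If $a^Tt$ is constant on $M$, then $a=0$.
\item[A2] Each $t_\ell$ is $C^2$.
\end{itemize}
Let $\Gamma(x)$ be the $m\times m$ matrix with entries
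$\la t_k,t_\ell\ra(x)$, and let operators act on $t$ componentwise. For
a density $f$ and for data $x_1,\ldots,x_n$, define
\[
W=E\,\Gamma,\quad d=-E\,\Delta_M t,\qquad
W_n=\frac1n\sum_{h=1}^n\Gamma(x_h),\quad
d_n=-\frac1n\sum_{h=1}^n\Delta_M t(x_h).
\]
The Hyv\"arinen divergence of $f(\cdot\,;\pi)$ from $f$ is
\[
\tfrac12E\la\pi^Tt-\log f,\ \pi^Tt-\log f\ra
=\tfrac12\pi^TW\pi-\pi^Td+\text{constant},
\]
because $E\la\pi^Tt,\log f\ra=\pi^Td$ by (\ref{eq:parts}) with $v=1$.
The \emph{score matching estimator} minimizes the sample version
$\frac12\pi^TW_n\pi-\pi^Td_n$. Thus
\[
\hat\pi=W_n^{-1}d_n
\]
when $W_n$ is positive definite; otherwise set $\hat\pi=0$. The
divergence plays no further part.

\section{The estimator and its asymptotic properties}
\label{sec:main}

From now on the data are a random sample from $f=f(\cdot\,;\pi_0)$. The
Fisher information is $\I=\var(t)$, which is positive definite by A1. The
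proof concerns the vector of residuals
\[
r=Lt=-\Delta_Mt-\Gamma\pi_0 ,
\]
whose sample mean is $\bar r=d_n-W_n\pi_0$. Both $r$ and $\Gamma$ are
continuous on $M$, and so are bounded.

\begin{thm}[Asymptotic properties]
\label{th:main}
Under A1 and A2 the following statements hold.
\begin{itemize}
\item[(a)] The matrix $W$ is positive definite and $\pi_0=W^{-1}d$.
\item[(b)] With probability 1, $W_n$ is positive definite for all large
$n$ and $\hat\pi\to\pi_0$. Further,
$n^{1/2}(\hat\pi-\pi_0)\to N_m(0,\Omega)$ in distribution, where
$\Omega=\var(W^{-1}r)$.
\item[(c)] $\Omega-\I^{-1}=\var(W^{-1}r-\I^{-1}t)$. In particular,
$\Omega\geq\I^{-1}$.
\item[(d)] If $m=1$ and $t$ is $C^3$, then
$\Omega=E\{\Delta_M\Gamma-\la t,\Delta_Mt\ra\}/W^2$.
\end{itemize}
\end{thm}

\begin{proof}
In (\ref{eq:parts}) take $u=t_k$, first with $v=1$ and then with
$v=t_\ell$. This gives
\begin{equation}
\label{eq:moments}
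E\,r=0,\qquad \cov(r,t)=W .
\end{equation}

(a) If $a^TWa=E\la a^Tt,a^Tt\ra$ is zero, then the continuous gradient of
$a^Tt$ vanishes everywhere, since $f>0$. As $M$ is connected, $a^Tt$ is
constant, and so $a=0$. The equation $E\,r=0$ says that $d=W\pi_0$.

(b) By the strong law, $W_n\to W$ and $\bar r\to0$ with probability 1.
Hence $W_n$ is eventually positive definite, and then
$\hat\pi-\pi_0=W_n^{-1}\bar r\to0$. The central limit theorem for
$\bar r$ and Slutsky's lemma give the limiting distribution.

(c) By (\ref{eq:moments}), $\cov(W^{-1}r,\I^{-1}t)=\I^{-1}$. Therefore
$\var(W^{-1}r-\I^{-1}t)=\Omega-2\I^{-1}+\I^{-1}$.

(d) Now $r$ is $C^1$ and $\Gamma$ is $C^2$. Taking $(u,v)=(t,r)$ and
$(u,v)=(\Gamma,1)$ in (\ref{eq:parts}) gives
\begin{align*}
E\,r^2&=-E\la t,\Delta_Mt\ra-\pi_0E\la t,\Gamma\ra,\\
0&=-E\,\Delta_M\Gamma-\pi_0E\la t,\Gamma\ra .
\end{align*}
Subtract, and divide by $W^2$.
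\end{proof}

Parts (a)--(c) make up the general result of MKL. Connectedness is
implicit in their argument and cannot be dropped: on two disjoint
circles, the indicator function of one circle satisfies A1 and A2 but
has $W=0$.

MKL also remark that in many models a fixed sample size makes $W_n$
positive definite with probability 1. In fact $n\geq m$ is enough
whenever the critical points of $a^Tt$ form a $\mu$-null set for each
$a\neq0$. To see this, note that the kernel of $W_n$ consists of those
$a$ for which $x_1,\ldots,x_n$ are all critical points of $a^Tt$. Given
these observations, any fixed nonzero vector in the kernel is removed by
$x_{n+1}$ with probability 1. So the dimension of the kernel, initially
$m$, falls at each step until it is zero. The condition holds for
polynomial statistics satisfying A1 on spheres and tori, since
$\la a^Tt,a^Tt\ra$ is then real analytic and not identically zero.

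\section{Details for the reduced model on the sphere}
\label{sec:sphere}

Let $M=S_p=\{z\in\mathbb{R}^{p+1}:z^Tz=1\}$. Fix a unit vector $e$ and
write $y=e^Tz=\cos\theta$. On functions of the colatitude $\theta$, the
operator $\Delta_M$ acts as
$\partial_\theta^2+(p-1)\cot\theta\,\partial_\theta$. Hence, for a smooth
function $\phi$,
\[
\la y,y\ra=1-y^2,\qquad
\Delta_M\phi(y)=(1-y^2)\phi''(y)-py\,\phi'(y).
\]
The von Mises-Fisher density with mean direction $e$ and concentration
$\kappa>0$ is proportional to $\exp(\kappa y)$. Put
\[
A=A(\kappa)=E\,y,\qquad w=E(1-y^2).
\]
On the circle $A=I_1(\kappa)/I_0(\kappa)$, by the integral definition of
the modified Bessel functions.

In the \emph{reduced} model $e$ is known, so that $m=1$, $t=y$ and
$\Gamma=1-y^2$. Since $\Delta_My=-py$, Theorem \ref{th:main}(a) gives
\begin{equation}
\label{eq:w}
w=pA/\kappa>0,\qquad\text{and hence}\qquad \var(y)=1-A^2-pA/\kappa .
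\end{equation}
Also $\Delta_M\Gamma=2py^2-2\Gamma$ and $-\la y,\Delta_My\ra=p\Gamma$.
Their sum is $2p-(p+2)\Gamma$, so Theorem \ref{th:main}(d) gives
\begin{equation}
\label{eq:omega}
\Omega=\frac{2p-(p+2)w}{w^2}
=\frac{\kappa\{2\kappa-(p+2)A\}}{pA^2}.
\end{equation}

\section{Hybrid and full estimators and their efficiency}
\label{sec:efficiency}

In the \emph{full} model $e$ is unknown, $t=z$ and $\pi_0=\kappa e$. The
gradient of $a^Tz$ is the tangential projection $(I-zz^T)a$, where $I$ is
the identity matrix. Thus $W_n=I-n^{-1}\sum z_hz_h^T$ and $d_n=p\bar z$.
For a unit vector $a$ define
\[
K_n(a)=\frac{a^Td_n}{a^TW_na}.
\]
MKL consider three score matching estimators of $\kappa$, and each is a
value of this one function.
\begin{itemize}
\item[(a)] The reduced estimator is $K_n(e)$.
\item[(b)] The hybrid estimator, which substitutes the sample mean
direction for $e$, is $K_n(\bar z/\|\bar z\|)$.
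\item[(c)] The full estimator $\|\hat\pi\|$ equals
$K_n(\hat\pi/\|\hat\pi\|)$, because $d_n=W_n\hat\pi$.
\end{itemize}
The maximum likelihood estimators of $\kappa$ in the reduced and full
models solve the likelihood equations $A(\kappa)=e^T\bar z$ and
$A(\kappa)=\|\bar z\|$, respectively. Any of these estimators may be
given an arbitrary value where it is undefined, an event whose
probability tends to zero.

\begin{thm}[Efficiency]
\label{th:vmf}
Let $p\geq1$ and $\kappa>0$. For each of the five estimators,
$n^{1/2}(\hat\kappa-\kappa)$ has a normal limit with mean zero. The
limiting variance is (\ref{eq:omega}) for the three score matching
estimators, and $(1-A^2-pA/\kappa)^{-1}$ for the two maximum likelihood
estimators. The asymptotic relative efficiency is therefore
\begin{equation}
\label{eq:are}
\mathrm{ARE}=
\frac{pA^2}{\{2\kappa-(p+2)A\}\{\kappa-\kappa A^2-pA\}} .
\end{equation}
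\end{thm}

The variances have already been computed in Section \ref{sec:sphere}. The
Appendix completes the proof by showing that estimation of $e$ does not
affect them. For $p=1$, equation (\ref{eq:are}) is the efficiency formula
of MKL.

The efficiency tends to 1 at both ends of the range of $\kappa$. As
$\kappa\to0$ we have $A\to0$ and $w\to p/(p+1)$, so both variances tend
to $p+1$. As $\kappa\to\infty$, the standard expansion
$A=1-p/(2\kappa)+p(p-2)/(8\kappa^2)+O(\kappa^{-3})$ \citep{MJ00} shows
that both are asymptotic to $2\kappa^2/p$.

\section{Discussion}
\label{sec:discussion}

The relation to earlier work can be set out under four headings.
\begin{itemize}
\item Consistency and normality. MKL combine Stokes' Theorem, the
identifiability of the divergence, a joint limit theorem for $(W_n,d_n)$
and the delta method. The more direct representation
$\hat\pi-\pi_0=W_n^{-1}\bar r$ is taken from \citet{FL15}. The equation
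$E(Lu)=0$ is the Stein identity on which \citet{FGS24} base their
estimators on the sphere.

\item The information bound. MKL appeal to the asymptotic optimality of
maximum likelihood. For more general models, \citet{NY26a,NY26b} find the
gap $\Omega-\I^{-1}$ and determine when it vanishes. They too use
(\ref{eq:parts}), but they work with an orthogonal decomposition of the
Wasserstein scores, which here are the solutions $\psi$ of the partial
differential equation $L\psi=t-Et$. Theorem \ref{th:main}(c) needs
neither optimality theory nor these solutions. Its proof is the classical
covariance argument for estimating equations \citep{God60}, with the
covariance supplied by (\ref{eq:parts}).

\item The variance formula. For the circle, MKL express the variances and
the covariance of $\cos\theta$ and $\sin^2\theta$ in terms of the Bessel
functions $I_0,\ldots,I_4$. They then apply the delta method and reduce
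the result by repeated use of a recurrence. The subtraction in Theorem
\ref{th:main}(d) removes all of this, and no moment beyond the second has
to be evaluated. The manipulation is in the spirit of the calculus of
diffusion operators in \citet{BGL14}, but we have not seen it used for
this variance. The expression (\ref{eq:omega}) for general $p$ was
obtained by \citet[Theorem 3.1]{FGS24} as the asymptotic variance of a
different estimator. They noted its agreement with score matching on the
circle, and Theorem \ref{th:vmf} shows that the agreement holds in every
dimension.

\item Unknown mean direction. MKL carry out their calculation in the
reduced model and state without proof that the other versions have the
same asymptotic variances. Writing the estimators as values of $K_n$
allows one argument to cover them all. The underlying principle is the
familiar one of parameter orthogonality \citep{CR87}.
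\end{itemize}

\section{Appendix}

Here we finish the proof of Theorem \ref{th:vmf}. The reduced score
matching estimator is covered by Theorem \ref{th:main}(b) and
(\ref{eq:omega}). Differentiation under the integral sign gives
$A'(\kappa)=\var(y)>0$. By the central limit theorem and the
one-dimensional delta method, $A^{-1}(e^T\bar z)$ is therefore
asymptotically normal about $\kappa$ with limiting variance $1/\var(y)$,
where $\var(y)$ is given in (\ref{eq:w}).

Now let $W$ and $W_n$ refer to the full model. The map
$z\mapsto(2ee^T-I)z$ preserves the distribution and fixes only the
multiples of $e$. Hence $Ez=Ae$ and $We=e-E(yz)=we$. Let $a_n$ be either
$\bar z/\|\bar z\|$ or $\hat\pi/\|\hat\pi\|$. Since $A$ and $\kappa$ are
positive, the central limit theorem and Theorem \ref{th:main}(b) give
$a_n-e=O_P(n^{-1/2})$. The two differences
\[
a_n^T\bar z-e^T\bar z,\qquad a_n^TW_na_n-e^TW_ne
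\]
have the form $(a_n-e)^Tb_n$, with $b_n=\bar z$ and $b_n=W_n(a_n+e)$,
respectively. In both cases $b_n=ce+O_P(n^{-1/2})$, where $c=A$ or
$c=2w$. Because $a_n$ and $e$ are unit vectors,
\[
(a_n-e)^Te=-\tfrac12\|a_n-e\|^2 ,
\]
and so both differences are $O_P(n^{-1})$. Finally, $e^TW_ne\to w>0$ and
$A^{-1}$ is continuously differentiable. It follows that
\[
K_n(a_n)-K_n(e)=O_P(n^{-1}),\qquad
A^{-1}(\|\bar z\|)-A^{-1}(e^T\bar z)=O_P(n^{-1}).
\]
Each estimator thus has the same limiting distribution as its reduced
version, and the ratio of the two variances is (\ref{eq:are}). \qed

\end{document}
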